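# Optimal Robust Capacity Control on Networks with Adjustable Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust capacity control is studied on an arbitrary network, with divisible requests, an adversarial arrival order, and only lower and upper bounds on the demand for each product. A policy that observes only its own sales and never reopens a closed product is proved exactly optimal among all online policies. This holds for adjustable regret at every level of conservatism, and for any metric that is convex in sales and nondecreasing in demand, including metrics with overbooking. For adjustable regret without overbooking, the optimal guarantee is the value of a finite but exponentially large linear program. It has a closed form when one bid-price vector is optimal throughout the demand bounds, and a fully polynomial additive approximation scheme when the number of legs is fixed. With an unrestricted number of legs, the same approximation is PSPACE-hard for every positive rational regret parameter, even with a single hub.

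*Keywords:* network revenue management, adjustable regret, competitive analysis, overbooking, computational complexity

## 1. Introduction

Robust revenue management (RM) replaces demand distributions with an uncertainty set and seeks the booking policy with the best worst-case guarantee. On a single leg the answer is known. Ball and Queyranne (2009) show that nested booking limits attain the best competitive ratio, and Lan et al. (2008) add demand bounds and absolute regret. Lan (2023) proves that nested limits remain optimal among all online policies under the adjustable regret minimization (ARM) criterion of Lan (2021), whose parameter β tunes the level of conservatism. That paper leaves overbooking and networks open, and singles out networks as challenging.

Related work covers parts of this ground. Lan et al. (2011) treat overbooking on one leg. Balseiro et al. (2023) and Golrezaei et al. (2023) add advice to the single-leg problem, and Ahmadi-Javid and Mohammadi (2027) find optimal policies for nested classes of resources. For networks, Perakis and Roels (2010) optimize within prescribed families of open-loop controls. Online packing algorithms (Buchbinder and Naor 2009) apply to any network, but their ratios are tight over a class of instances and need not be optimal for the instance at hand. None of these works identifies a best online policy for a general network.

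The obstacle is that network products have no common ranking. The adversary may interleave arbitrarily small requests and react to every decision, and the manager might profit from counting rejected requests or reopening products. This paper shows that none of these options affects the minimax value. For divisible requests and interval demand bounds, the results are as follows.

1. On every network, a deterministic policy that sees only sales and never reopens a product is optimal among all online policies. The result covers every metric that is convex in sales and nondecreasing in demand, so it allows overbooking (Theorem 1).
2. For ARM without overbooking, finitely many extreme scenarios determine the optimal guarantee through a linear program (Theorem 2).
3. That program has a closed-form solution when one bid-price vector is optimal for all admissible demands (Theorem 3).
4. For a fixed number of legs, the optimal guarantee can be approached within ε times the largest offline revenue, in time polynomial in the input size and 1/ε (Theorem 4).
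5. On single-hub networks with many legs, the same accuracy is PSPACE-hard for every fixed rational β > 0 (Theorem 5).

The block adversary used for the lower bound comes from the single-leg papers above. The main new step is Proposition 3, which shows that this adversary is as strong as any other. The hardness proof starts from stochastic satisfiability, as Papadimitriou et al. (2021) do for stochastic matching. PSPACE-hardness is also known for multistage robust problems with discrete decisions (Grüne et al. 2026). Here all decisions are continuous, the uncertainty set is a box, and the offline problem is a transportation problem.

Section 2 specifies the problem and section 3 reduces the scenarios. Section 4 derives the policies, section 5 proves hardness, and section 6 concludes.

## 2. Problem Specification

There are $k$ legs with capacity vector $n>0$, and a set $E$ of $m$ products. Product $j$ has fare $f_j>0$ and itinerary $A_j\in\{0,1\}^k\setminus\{0\}$, the $j$th column of a matrix $A$. The $j$th unit vector is $e_j$, and $C+j$ means $C\cup\{j\}$.

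A request $(j,\delta)$ asks for $\delta>0$ units of product $j$. A scenario $I$ is a finite sequence of requests, and its profile $d(I)$ is the vector of total demands. Given $0\le L\le U$, let
$$D=\{d:L\le d\le U\},\qquad \Omega=\{I:d(I)\in D\}.$$

An online policy $\pi$ irrevocably accepts part of each request, without knowing what follows or whether anything follows. It may randomize and may use the entire history. Rejected demand is lost. The sales vector $a(I;\pi)$ must lie in $X=\{a\ge0:Aa\le n\}$. For $\beta\ge0$, the offline revenue and the ARM metric are
$$R^*(d)=\max\{f\cdot y:Ay\le n,\ 0\le y\le d\},\qquad \mathcal M(a,d)=\beta R^*(d)-f\cdot a. \tag{1}$$
The guarantee of a policy and the optimal guarantee are
$$Z(\pi)=\sup_{I\in\Omega}\mathbb E\,\mathcal M(a(I;\pi),d(I)),\qquad z^*=\inf_\pi Z(\pi).$$
The choice $\beta=0$ gives the maximin criterion, and $\beta=1$ gives absolute regret. A policy is β-competitive exactly when $Z(\pi)\le0$.

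Section 3 and Theorem 1 hold for any pair $(X,\mathcal M)$ with the following properties. All other results concern (1).

**Assumption 1.** *The set $X\subseteq\mathbb R^m_+$ is nonempty, compact, convex and downward closed. The metric $\mathcal M:\mathbb R^m_+\times D\to\mathbb R$ is continuous and convex in $a$, and nondecreasing in $d$.*

For overbooking, let the show-up rates $\phi$ range over a compact set $\Phi\subseteq[0,1]^m$. Let the net revenue $\rho(a,\phi)$ be continuous, and concave in $a$. An example is fares less linear refunds less a cost per denied boarding on each leg. Then Assumption 1 holds with $X=[0,U]$ and
$$\mathcal M(a,d)=\max_{\phi\in\Phi}\Big\{\beta\max_{0\le y\le d}\rho(y,\phi)-\rho(a,\phi)\Big\}.$$

**Definition 1** (Closure Policy). *A closure policy is a deterministic policy that keeps each product open or closed, and posts a positive limit for each open product. The limits and the closed set depend only on the sequence of past sales. A request for an open product is accepted up to the limit, and the product closes if the limit is reached. A closed product receives nothing and never reopens.*

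## 3. Scenario Reduction

A *block* is a request $(j,U_j)$ that exhausts the possible demand for a product. Consider a restricted adversary who sends blocks one at a time, and at some point announces all remaining demand. The next definition describes the states from which the manager can hold this adversary to a level $z$. A state $(a,C)$ consists of a sales vector and a set of closed products, and the recursion is on the number of open products.

**Definition 2** (Safe State). *A state $(a,C)$ is safe at level $z$ if the following hold.*

- **(S1)** $a\in X$.
- **(S2)** *For every $d\in D$ with $d_j\ge a_j$ for all $j\notin C$, some completion $a'$ has $\mathcal M(a',d)\le z$. A completion is a vector with $a'_j=a_j$ for $j\in C$ and $a_j\le a'_j\le d_j$ for $j\notin C$.*
- **(S3)** *For every $j\notin C$, there is a $t\ge0$ such that $(a+te_j,C+j)$ is safe at level $z$.*

The definition favors the manager: a completion is chosen with hindsight and need not lie in $X$, and $t$ is not limited by demand. The level is omitted when it is fixed.

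**Proposition 1** (Necessity). *If $Z(\pi)\le z$ for some online policy $\pi$, then $(0,\emptyset)$ is safe at level $z$.*

*Proof.* Let $\sigma$ be an ordered list of distinct products, also regarded as a set. Let $a^\sigma$ be the expected sales of $\pi$ after the blocks of $\sigma$, with empty requests omitted. It suffices to show that every $(a^\sigma,\sigma)$ is safe.

The blocks extend to a scenario in $\Omega$, so (S1) follows from Assumption 1. Given $d\in D$, follow the blocks with the requests $(j,d_j)$, $j\notin\sigma$. The resulting profile $\bar d$ lies in $D$ and satisfies $\bar d\ge d$. The expected final sales $a'$ form a completion. Monotonicity and Jensen's inequality give
$$\mathcal M(a',d)\le\mathcal M(a',\bar d)\le z,$$
which is (S2). Finally, $a^{\sigma j}=a^\sigma+te_j$ for some $t\ge0$, so (S3) follows by downward induction on the length of $\sigma$. □

**Proposition 2** (Convexity and Monotonicity).

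*(i) Fix $C$ and the coordinates of $a$ outside $C$. The pairs $((a_j)_{j\in C},z)$ for which $(a,C)$ is safe at level $z$ form a closed convex set.*

*(ii) If $j\notin C$ and $(a,C+j)$ is safe, then $(a,C)$ is safe.*

*Proof.* Both parts use induction on the number of open products.

(i) All the states in question face the same profiles $d$ in (S2). A convex combination of two safe states is certified by the same combination of their witnesses $a'$ and $t$. This uses the convexity of $X$ and $\mathcal M$, and the induction hypothesis for $C+j$. Along a convergent sequence of safe states and levels, the witnesses for each fixed $d$ or $j$ are bounded. Any limit point of them certifies the limiting state.

(ii) Condition (S1) is unchanged. A profile admitted in (S2) for $(a,C)$ is also admitted for $(a,C+j)$, and a completion for the latter state is one for the former. In (S3), take $t=0$ for product $j$. For any other open $i$, some $(a+te_i,C+i+j)$ is safe, so $(a+te_i,C+i)$ is safe by induction. □

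By (S3) and part (i), every open product in a safe state has a well-defined *closing limit*
$$b_j(a,C)=\min\{t\ge0:(a+te_j,C+j)\text{ is safe}\}.$$
The safe states need not be convex in the open coordinates. Nevertheless, any sale up to this limit is safe.

**Proposition 3** (Partial Sales). *If $(a,C)$ is safe, $j\notin C$, and $0\le\delta\le b_j(a,C)$, then $(a+\delta e_j,C)$ is safe.*

*Proof.* Write $b=b_j(a,C)$ and use induction on the number of open products. Condition (S1) holds because $a+\delta e_j$ lies between $a$ and $a+be_j$.

For (S2), let $d\in D$ satisfy $d\ge a+\delta e_j$ outside $C$. There are completions $a'$ of $(a,C)$ and $a''$ of $(a+be_j,C+j)$ whose metrics at $d$ are at most $z$. If $a'_j\ge a_j+\delta$, then $a'$ is the required completion. Otherwise $a'_j<a_j+\delta\le a''_j$. The convex combination of $a'$ and $a''$ with $j$th coordinate $a_j+\delta$ is then a completion of $(a+\delta e_j,C)$, and its metric is at most $z$.

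For (S3), take $t=b-\delta$ for product $j$. For any other open product $i$, choose $s\ge0$ such that $(a+se_i,C+i)$ is safe, and let $b'=b_j(a+se_i,C+i)$.

**Case 1:** $\delta\le b'$. The induction hypothesis shows that $(a+se_i+\delta e_j,C+i)$ is safe.

**Case 2:** $b'<\delta\le b$. By the definition of $b'$ and by (S3) for $(a+be_j,C+j)$, there is an $s'\ge0$ such that both
$$(a+se_i+b'e_j,\ C+i+j)\quad\text{and}\quad(a+s'e_i+be_j,\ C+i+j)$$
are safe. They have the same open coordinates. By Proposition 2(i), some $(a+s''e_i+\delta e_j,C+i+j)$ with $s''\ge0$ is safe. By Proposition 2(ii), so is $(a+s''e_i+\delta e_j,C+i)$.

In both cases (S3) holds for $i$. □

## 4. Optimal Policy

Suppose that $(0,\emptyset)$ is safe at level $z$. Let $\pi_z$ be the closure policy that posts the limits $b_j(a,C)$ of its current state. A product whose limit is reached is closed at once. In addition, at the start and after every sale, products with limit zero are closed one at a time, with the limits recomputed after each closure.

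**Theorem 1** (Optimality of Closure Policies). *Under Assumption 1, $z^*$ is the least level at which $(0,\emptyset)$ is safe, and $Z(\pi_{z^*})=z^*$. Thus a closure policy is optimal among all online policies.*

*Proof.* The value $z^*$ is finite, since it lies between $\min_{a\in X}\mathcal M(a,U)$ and $\mathcal M(0,U)$. Propositions 1 and 2(i) show that $(0,\emptyset)$ is safe at level $z^*$.

Let $z$ be any level at which $(0,\emptyset)$ is safe. Policy $\pi_z$ keeps its state safe: closures do so by the definition of $b_j$, and all other sales do so by Proposition 3. Its sales are therefore feasible by (S1).

At the end of a scenario $I\in\Omega$, every open product has had all its demand accepted. The only completion for $d(I)$ is then the sales vector $a$ itself, and (S2) gives $\mathcal M(a,d(I))\le z$. Hence $z^*\le Z(\pi_z)\le z$. □

In particular, observing rejected demand cannot improve the optimal guarantee. From here on the metric is (1). The theorem also serves a manager who has not settled on β.

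**Corollary 1** (All Levels of Conservatism). *For every online policy $\pi$, there is one closure policy whose guarantee is at least as good for all $\beta\ge0$ simultaneously.*

*Proof.* Let $Z_\beta(\pi)$ be the guarantee at β, and put $T(d)=\sup_{\beta\ge0}\{\beta R^*(d)-Z_\beta(\pi)\}$. This function is nondecreasing. It is at most the expected revenue of $\pi$ on any scenario with profile $d$, so it is finite. Thus $\pi$ has guarantee at most zero for the metric $T(d)-f\cdot a$. Apply Theorem 1 to this metric. □

The best completion for (1) accepts all remaining open demand. Condition (S2) therefore reads $z+f\cdot a\ge G(C,a)$, where
$$G(C,a)=\max\Big\{\beta R^*(d)-\sum_{j\notin C}f_j(d_j-a_j):\ d\in D,\ d_j\ge a_j\text{ for }j\notin C\Big\}, \tag{2}$$
with $\max\emptyset=-\infty$. This is a linear program in $d$ and the offline sales, and is the network form of LPAUX in Lan (2023). Its value is nondecreasing in $C$ and does not depend on the closed coordinates of $a$.

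Rank the open products of each itinerary by increasing fare, breaking ties by index. Call a list *low-before-high* (LBH) if its entries on each itinerary form an initial segment of this ranking, in order.

**Proposition 4** (Linear Description). *A state $(a,C)$ is safe at level $z$ if and only if there are numbers $x_{\sigma j}\ge0$ such that the vectors $a^\emptyset=a$ and $a^{\sigma j}=a^\sigma+x_{\sigma j}e_j$ satisfy*
$$Aa^\sigma\le n,\qquad z+f\cdot a^\sigma\ge G(C\cup\sigma,a) \tag{3}$$
*for all lists $\sigma$ of distinct open products. It suffices to use LBH lists.*

*Proof.* The first claim is Definition 2 unrolled. For the second, take a solution on LBH lists, and build an auxiliary LBH list alongside an arbitrary list. When $j$ is listed, append to the auxiliary list, in order, all missing open products of its itinerary ranked no higher than $j$. Give $j$ the sum of their amounts, which is zero if none is missing.

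The two lists use the same capacity, and the actual list earns at least as much. Its products form a subset of those in the auxiliary list, so (3) follows from the monotonicity of $G$. □

Write $G(C)=G(C,0)$. Let $d^C$ attain this maximum with $d^C_j=U_j$ for $j\in C$. The *extreme scenario* $I^\sigma$ consists of the blocks of $\sigma$, followed by the requests $(j,d^\sigma_j)$ for $j\notin\sigma$.

**Theorem 2** (Network LP). *The optimal guarantee $z^*$ is the minimum of $z$ subject to (3) for the state $(0,\emptyset)$. It is unchanged if $\Omega$ is replaced by the extreme scenarios.*

*Proof.* The first claim combines Theorem 1 and Proposition 4. If a policy has expected metric at most $z$ on every $I^\sigma$, its expected sales after the blocks satisfy (3). Hence $z\ge z^*$. □

The number of variables and constraints does not depend on the capacities or demand volumes. On one leg there are only $m+1$ LBH lists, and the program is LPARM of Lan (2023) without its upper bounds on bucket sizes. On two legs, static limits can already fail.

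**Example 1.** Take $\beta=1$ and two legs of capacity 12. Product 0 uses both legs, with fare 1 and known demand 12. Products 1 and 2 use one leg each, with fare 1. Product 3 uses both legs, with fare 2. The last three demands lie in $[0,12]$.

In (3), set aside 4 seats per leg for product 0. Until product 3 is listed, give 4 to the first local product and 8 to the second. Give product 3 what remains, and later local products nothing. Counting product 0, the revenue is always at least 4. It is at least 16 once product 3 or both local products are listed, which is when the offline revenue rises from 12 to 24. Thus $z^*\le8$.

Now consider any rule that accepts as much as possible while keeping sales in a fixed closed, downward closed subset of $X$. Such rules include partitioned limits, standard nested limits and fixed bid prices. Suppose it accepts $12-\gamma$ from an initial block of product 0, and would accept $x_i$ if the block of local product $i$ came next. The block sequences $(0)$, $(0,1,3)$, $(0,2,3)$ and $(0,1,2)$ have regrets at least
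$$\gamma,\qquad 12-\gamma+x_1,\qquad 12-\gamma+x_2,\qquad 12+\gamma-x_1-x_2.$$
These sum to 36, so the rule has guarantee at least 9.

Static limits do suffice when demand uncertainty leaves the offline bid prices unchanged. This happens for all sufficiently narrow bounds around a forecast whose offline program has a nondegenerate optimal basis.

**Theorem 3** (Closed-form Optimal Policy). *Suppose some $\mu\ge0$ satisfies $R^*(d)=\mu\cdot n+r\cdot d$ for all $d\in D$, where $r_j=(f_j-\mu\cdot A_j)^+$. Put*
$$g_j=L_j+(U_j-L_j)\min\{1,\beta r_j/f_j\}.$$
*Then $z^*=\beta R^*(U)-R^*(g)$. Any offline optimal solution $y$ for demand $g$ gives optimal partitioned booking limits.*

*Proof.* The maximization in (2) separates by product and gives
$$G(C)=\beta R^*(U)-\sum_{j\notin C}f_jg_j.$$
Under the limits $y$, let $C=\{j:d_j>y_j\}$. The metric is at most $G(C)-\sum_{j\in C}f_jy_j$. Since $y\le g$, this is at most $\beta R^*(U)-R^*(g)$.

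For the lower bound, duality provides $\lambda\ge0$ with $R^*(g)=\lambda\cdot n+\sum_j(f_j-\lambda\cdot A_j)^+g_j$. List all products by decreasing $p_j=\min\{1,\lambda\cdot A_j/f_j\}$. Let $x$ be the amounts along this list in a solution of (3). Averaging the constraints of the prefixes $\{j:p_j>\theta\}$ over uniform $\theta\in[0,1]$ gives
$$z\ge\beta R^*(U)-\sum_j(1-p_j)f_jg_j-\sum_jp_jf_jx_j\ge\beta R^*(U)-R^*(g),$$
because $\sum_jp_jf_jx_j\le\lambda\cdot Ax\le\lambda\cdot n$. □

Thus β adjusts conservatism by raising the demand supplied to the usual deterministic program. At $\beta=1$, $g_j$ is the minimax regret newsvendor quantity for an interval (see Perakis and Roels 2008), with the bid price as unit cost.

The next result needs no assumption on bid prices. Its hypothesis holds whenever the number of legs is fixed, with any number of fare classes.

**Theorem 4** (Approximation Scheme). *Fix the number $q$ of distinct itineraries. For rational data and $\varepsilon\in(0,1)$, there is a closure policy $\pi$ with*
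$$f\cdot a(I;\pi)\ge(1-\varepsilon)\big(\beta R^*(d(I))-z^*\big)\quad\text{for all }I\in\Omega. \tag{4}$$
*Apart from counting sales, its total computation is polynomial in the input size and $1/\varepsilon$. It satisfies $Z(\pi)\le z^*+\varepsilon R^*(U)$, and the computation also yields $z^*$ within $\varepsilon R^*(U)$.*

*Proof.* Replace β by $(1-\varepsilon)\beta$ in the metric. Call a state γ-safe if it is safe for the sales set $\{a\ge0:Aa\le\gamma n\}$, with $R^*$ unchanged. Propositions 1–4 still apply, with $\gamma n$ in (3). Scaling the decisions of an optimal policy shows that $(0,\emptyset)$ is $(1-\varepsilon)$-safe at level $(1-\varepsilon)z^*$.

*A safety test.* Let $\bar n_j=\min\{n_i:A_{ij}=1\}$ and $\nu=\varepsilon^2/(15m^2)$. Say that a state *passes at* γ if (3) has a solution on LBH lists with capacity $(\gamma+\nu)n$ in which every $x_{\sigma j}$ is a multiple of $\nu\bar n_j/m$. Rounding up shows that a γ-safe state passes. A state that passes is $(\gamma+\nu)$-safe.

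Let $u$ record the additional amount sold on each itinerary, and compute
$$W(S,u)=\max\Big\{G(S,a),\ \max_j\min_x\big[W(S+j,u')-f_jx\big]\Big\}.$$
Here $j$ ranges over the lowest ranked product outside $S$ on each itinerary, $x$ ranges over the grid amounts that fit, and $u'$ adds $x$ to the itinerary of $j$. The state passes exactly when $Aa\le(\gamma+\nu)n$ and $z+f\cdot a\ge W(C,0)$. For $\gamma+\nu\le1$ there are at most $((m+1)(m/\nu+1))^q$ pairs $(S,u)$, so the test takes polynomial time.

The recursion also gives the least level $\hat z$ at which $(0,\emptyset)$ passes at $1-\varepsilon$. Fix this level, and note that $\hat z\le(1-\varepsilon)z^*$.

*The policy.* Sell product $j$ in lots of size $h_j=\varepsilon\bar n_j/(3m)$. Record only completed lots in a γ-safe state $(a,C)$, starting with $\gamma=1-\varepsilon+\nu$. When a lot of $j$ is completed, test $(a+h_je_j,C)$ at γ. If it passes, record the lot and increase γ by ν.

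If it fails, Proposition 3 implies $b_j(a,C)<h_j$. Record the lot, close $j$, and increase γ by $\varepsilon/(3m)$. The new state is γ-safe, because the sales beyond $b_j$ add revenue and use at most $\varepsilon n/(3m)$ of capacity.

While $\gamma\le1$, at most $3m^2/\varepsilon$ lots have been recorded. By induction, every update therefore leaves
$$\gamma\le1-\varepsilon+(3m^2/\varepsilon+2)\nu+\varepsilon/3\le1-\varepsilon/3.$$
Unrecorded sales use at most $\varepsilon n/3$, so the policy is feasible. It runs polynomially many tests.

At the end, all open demand has been accepted. By (S2) the revenue is at least $(1-\varepsilon)\beta R^*(d(I))-\hat z$, which proves (4). Since $z^*\ge(\beta-1)R^*(U)$, it also follows that
$$z^*\le Z(\pi)\le\hat z+\varepsilon\beta R^*(U)\le z^*+\varepsilon R^*(U).\qquad\square$$

For indivisible unit requests, a closure policy can be simulated, and a request accepted only when the simulation accepts all of it. At most one request per product is affected, so the guarantee rises by at most $\sum_jf_j$. Exact optimality is not claimed in that case.

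## 5. Complexity Study

In a *single-hub network*, each leg is inbound or outbound, and each itinerary uses at most one leg of each kind.

**Theorem 5** (Hardness). *Fix any rational $\beta>0$. Computing $z^*$ within $\varepsilon R^*(U)$ is PSPACE-hard on single-hub networks, even with $1/\varepsilon$ given in unary. On all networks it can be done in polynomial space.*

The reduction uses the following game. The variables $v_1,\dots,v_N$ of a 3-CNF formula with $J\ge1$ clauses are set in order. A player sets the odd-numbered variables, and fair coins set the even-numbered ones. Let ω be the least expected number of false clauses. Condon et al. (1997, Theorem 3.3) prove that approximating $J-\omega$ within some constant factor is PSPACE-hard; see also Papadimitriou et al. (2021, Lemma 2.3). As $J-\omega\ge1/2$, computing ω within some additive constant $c_0>0$ is PSPACE-hard. After adding dummy variables, $N$ is even and $v_N$ occurs in no clause.

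The adversary will play this game. The manager bets on each coin by moving seats between two fares, much as a payoff is replicated in a binomial market (Cox et al. 1979). The bets must work whatever the order of arrivals.

*Proof.* For the space bound, round the variables of (3) down to multiples of $\varepsilon R^*(U)/\sum_jf_j$; the case $R^*(U)=0$ is trivial. This raises the value by at most $\varepsilon R^*(U)$. The resulting game has $m$ rounds and moves of polynomial length, so depth-first search evaluates it in polynomial space. The hardness proof has four steps.

**Step 1: the network.** Choose an even $K\ge2$ such that $p=1-1/K$ satisfies $\beta(1-p^2)<1$. Encode an assignment by $\xi=(\xi_0,\dots,\xi_N)\in\mathbb Z_K^{N+1}$, where $v_t$ is the parity of $\xi_t-\xi_0$.

Create an outbound *main leg* $\ell=(s,t,u,w)$ of capacity 2 for all $0\le s<t\le N$ with $t$ even and all $u,w\in\mathbb Z_K$. It carries three products, two of which are labeled by a statement about ξ.

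| Product | Fare | Demand | Statement |
|---|---|---|---|
| filler | $1$ | exactly $2$ | none |
| low | $1/p$ | $[0,1]$ | $\xi_s\ne u$ |
| high | $1/p^2$ | $[0,1]$ | $\xi_s\ne u$ and $\xi_t\ne w$ |

Let $P$ be the set of low and high products. Each $j\in P$ also uses its own inbound leg of capacity 1. Put $g_j=\beta(1-1/f_j)\in(0,1)$.

Let $S(\xi)\subseteq P$ contain the products whose statements are true at ξ, and call such sets *regular*. Every regular set has size $N_0=\sum_{j\in P}1/f_j$. Two kinds of *marked* subsets of $P$ are used.

- A *conflict* is a set of $K$ products whose statements together rule out every value of one coordinate. A set that contains no conflict lies in a regular set, and a regular set contains no conflict.
- There is one *pattern* for each clause and each falsifying choice of values for $\xi_0$ and the coordinates of that clause. It consists of the low products on the legs $(s,N,u,0)$, where $s$ is one of these coordinates and $u$ differs from its chosen value. The number of patterns in $S(\xi)$ is the number of false clauses.

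The number $B$ of marked sets, counted with multiplicity, is polynomial because $K$ is fixed. Put
$$\kappa=\frac{1-\beta(1-p^2)}{B},\qquad\eta=5|P|J\tau,\qquad\Lambda=(|P|+1)\eta,$$
where $\tau>0$ is an inverse polynomial small enough that
$$2\eta\le\beta(1-p),\qquad\Lambda/(\beta\kappa)\le1/p-1. \tag{5}$$

Give a marked set $F$ the weight $\theta_F=\Lambda$ if it is a conflict and $\theta_F=\tau$ if it is a pattern. Add an outbound leg of capacity κ for $F$. For each $j\in F$, add a *connector* product that uses this leg and the inbound leg of $j$. It has fare $\theta_F/(\beta\kappa)$ and demand exactly κ.

The network has a single hub. The fillers and connectors alone can earn $\Gamma=|P|+\sum_F\theta_F/\beta$, and $\Gamma\le|P|+1$. The remaining steps prove
$$z^*=z_0-\tau\omega,\qquad\text{where}\quad z_0=(\beta-1)\Gamma+\sum_{j\in P}g_j. \tag{6}$$
Since $1/\tau$ and $R^*(U)$ are polynomially bounded, (6) establishes hardness.

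**Step 2: the benchmark.** Let the demand be 1 on $S\subseteq P$ and 0 on $P\setminus S$. A unit of $j\in S$ displaces at most one unit of filler and one unit of connectors. By (5), some offline optimum accepts all of $S$.

The inbound legs of $S$ are then full. The other inbound legs have room for all their connectors, since $B\kappa\le1$. So the leg of $F$ earns $\theta_F/\beta$ unless $F\subseteq S$, when it earns nothing. Therefore β times the offline revenue is
$$H(S)=\beta\Gamma+\sum_{j\in S}f_jg_j-\sum_{F\subseteq S}\theta_F. \tag{7}$$

At any profile, an extra unit of demand for $j\in P$ raises $R^*$ by at most $f_j-1$, because filler can replace it. As $\beta(f_j-1)<f_j$, the maximum defining $G(C)$ has $d_j=0$ on $P\setminus C$. Hence
$$G(C)=H(C\cap P)-\sum_{j\notin C\cup P}f_jU_j. \tag{8}$$

**Step 3: the lower bound.** Draw the even coordinates of ξ, including $\xi_0$, independently and uniformly. For odd $s$, set $\xi_s=\xi_0+v_s$, where $v_s\in\{0,1\}$ follows an optimal strategy. The even variables are fair coins, and the whole assignment is independent of $\xi_0$. Every $\xi_s$ is therefore uniform.

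Send all fillers and connectors first. Then, for $i=0,\dots,N$, send the blocks of those products in $S(\xi)$ whose statements have $\xi_i$ as their last coordinate.

Consider any policy and a main leg $(s,t,u,w)$. Suppose the policy leaves γ seats after the filler, a decision that is independent of ξ. The low product arrives with probability $p$. Whatever amount $x$ it receives, the high product follows with conditional probability $p$. The two products then earn at most
$$x/p+p(\gamma-x)/p^2=\gamma/p$$
in conditional expectation. The leg thus earns at most $(2-\gamma)+\gamma=2$ in expectation, and the whole network earns at most Γ.

By (7), $\mathbb E\,H(S(\xi))=\beta\Gamma+\sum_{j\in P}g_j-\tau\omega$. Hence $z^*\ge z_0-\tau\omega$.

**Step 4: the upper bound.** By Theorem 2, it suffices to solve (3) at level $z_0-\tau\omega$.

Let $\omega_t$ be the least expected number of false clauses given $v_1,\dots,v_t$. For even $t\ge2$ and given $\xi_0,\dots,\xi_{t-1}$, let $c_t(w)$ be the value of $\omega_{t-1}-\omega_t$ when $\xi_t=w$. Then $|c_t(w)|\le J$ and $\sum_wc_t(w)=0$. Since $\omega_t\ge\omega_{t-1}$ for odd $t$, every ξ satisfies
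$$\omega_N+\sum_{t=2,4,\dots,N}c_t(\xi_t)\ge\omega. \tag{9}$$

Group the low products by $(t,w)$. Call a low product *decisive* if, just after it is listed, the listed members of its group rule out exactly $K-1$ values of every coordinate $s<t$. The remaining values specify $\xi_0,\dots,\xi_{t-1}$, and hence $c_t$. For a listed low product on leg $\ell$, put $y^*_\ell=\tau p^2c_t(w)$ if it is decisive, and $y^*_\ell=0$ otherwise.

Fix a shift $y_\ell$ when the first of the low and high products of $\ell$ is listed. Take $y_\ell=y^*_\ell$ if the low product comes first, and $y_\ell=-\tau J$ otherwise. With $\bar x_j=g_j-\eta/f_j$, assign these amounts:

- the low product of $\ell$ receives $\bar x_{\rm low}+y_\ell$;
- its high product receives $\bar x_{\rm high}-y_\ell$;
- its filler receives $2-\bar x_{\rm low}-\bar x_{\rm high}$;
- one fixed connector of each marked set receives κ, and the others receive nothing.

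Each amount depends only on the list so far. Since $|y_\ell|\le\tau J\le\eta/f_j$, product $j\in P$ receives an amount in $[g_j-2\eta,g_j]$, which is nonnegative by (5). A main leg carries at most 2, an inbound leg at most $g_j+B\kappa\le1$, and the leg of a marked set at most κ. All capacities are respected.

Consider a list whose products in $P$ form the set $S$, and let Δ be the revenue due to their shifts. By (8), each unlisted filler or connector lowers $G$ by at least its assigned revenue, so it may be counted as sold. Fillers and connectors then earn $\Gamma-\sum_{j\in P}g_j+\eta N_0$, while $S$ earns $\sum_{j\in S}f_jg_j-\eta|S|+\Delta$. By (7), the revenue constraint in (3) holds if
$$\sum_{F\subseteq S}\theta_F+\eta(N_0-|S|)+\Delta\ge\tau\omega. \tag{10}$$

**Case 1:** $S$ is not regular. Either it contains a conflict or $|S|\le N_0-1$. In both situations the first two terms of (10) total at least η. Fares are at most 4, so $|\Delta|\le4|P|J\tau$. The left side of (10) is thus at least $|P|J\tau\ge\tau\omega$.

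**Case 2:** $S=S(\xi)$. A high product lies in $S$ only if the low product of its leg does. Each leg whose low product lies in $S$ contributes
$$y_\ell\Big(\frac1p-\frac{\mathbf 1\{\xi_t\ne w\}}{p^2}\Big)=\frac{y_\ell}{p^2}\Big(\mathbf 1\{\xi_t=w\}-\frac1K\Big)$$
to Δ. If its high product came first, the coefficient of $y_\ell$ is negative and $y_\ell\le y^*_\ell$. So replacing every $y_\ell$ by $y^*_\ell$ cannot increase Δ.

Each group has exactly one decisive product, its last listed member, and this product reads the true $\xi_0,\dots,\xi_{t-1}$. Summing over even $t\ge2$ gives
$$\Delta\ge\tau\sum_t\sum_wc_t(w)\Big(\mathbf 1\{\xi_t=w\}-\frac1K\Big)=\tau\sum_tc_t(\xi_t).$$
The first two terms of (10) total $\tau\omega_N$, so (10) follows from (9). This proves (6). □

**Corollary 2** (Competitive Ratio). *Deciding whether a single-hub instance with demand bounds admits a 3/4-competitive policy is PSPACE-hard under polynomial-time Turing reductions.*

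*Proof.* Use the construction with $\beta=3/4$ and $K=2$. Then $|P|\ge16$ and $z_0\ge7|P|/32-1/4>\tau J$. For $r\in[0,J]$, add an isolated leg with one known-demand product of total value $4(z_0-\tau r)$. This lowers $z^*$ by a quarter of that value, to $\tau(r-\omega)$. A 3/4-competitive policy now exists exactly when $\omega\ge r$, and binary search finds ω within $c_0$. □

## 6. Conclusion

With divisible requests and interval demand bounds, two features of nested booking limits remain optimal on every network, with or without overbooking: control needs only sales data, and closures are final. Fixed limits can fail on two legs. For ARM without overbooking, the optimal guarantee has a closed form under stable bid prices and an additive approximation scheme for a fixed number of legs. Unless P = PSPACE, no such scheme exists for all single-hub networks when β > 0.

Several questions remain. The complexity of exact optimization on a fixed number of legs is open, as is an exact theory for indivisible requests. Any further sale or closure that leads to a safe state preserves the guarantee, and it would be useful to know how real-time indicators should guide these choices to raise average revenue.

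## References

Ahmadi-Javid, A., Mohammadi, M., 2027. Optimal threshold policies for online matching with nested classes of vertices: Allocation applications in last-mile delivery and revenue management. arXiv:2612.51036.

Ball, M.O., Queyranne, M., 2009. Toward robust revenue management: Competitive analysis of online booking. Operations Research 57, 950–963.

Balseiro, S., Kroer, C., Kumar, R., 2023. Single-leg revenue management with advice, in: Proceedings of the ACM Conference on Economics and Computation.

Buchbinder, N., Naor, J., 2009. Online primal-dual algorithms for covering and packing. Mathematics of Operations Research 34, 270–286.

Condon, A., Feigenbaum, J., Lund, C., Shor, P., 1997. Random debaters and the hardness of approximating stochastic functions. SIAM Journal on Computing 26, 369–400.

Cox, J.C., Ross, S.A., Rubinstein, M., 1979. Option pricing: A simplified approach. Journal of Financial Economics 7, 229–263.

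Golrezaei, N., Jaillet, P., Zhou, Z., 2023. Online resource allocation with convex-set machine-learned advice. arXiv:2306.12282.

Grüne, C., Johannes, B., Orlin, J.B., Wulf, L., 2026. Completeness in the polynomial hierarchy and PSPACE for many natural problems derived from NP. arXiv:2602.12350.

Lan, Y., 2021. Adjustable regret for continuous control of conservatism and competitive ratio analysis. arXiv:2105.05536.

Lan, Y., 2023. Adaptive robust capacity control with adjustable regret. PHBS Working Paper 20230103, Peking University.

Lan, Y., Ball, M.O., Karaesmen, I.Z., 2011. Regret in overbooking and fare-class allocation for single leg. Manufacturing & Service Operations Management 13, 194–208.

Lan, Y., Gao, H., Ball, M.O., Karaesmen, I., 2008. Revenue management with limited demand information. Management Science 54, 1594–1609.

Papadimitriou, C., Pollner, T., Saberi, A., Wajc, D., 2021. Online stochastic max-weight bipartite matching: Beyond prophet inequalities. arXiv:2102.10261.

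Perakis, G., Roels, G., 2008. Regret in the newsvendor model with partial information. Operations Research 56, 188–203.

Perakis, G., Roels, G., 2010. Robust controls for network revenue management. Manufacturing & Service Operations Management 12, 56–76.
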